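# The Newton Iteration on Torus Diffeomorphisms Has No $C^1$ Ball of Convergence in Dimensions Two and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Lie group Newton iteration of Owren and Welfert on the $C^1$ diffeomorphisms of the $d$-dimensional torus, for equations $F(x,y(x))=0$ with $F$ smooth. If $d\ge2$, every $C^1$ neighborhood of a regular solution contains an open set of starting points from which the iteration does not converge to that solution in $C^1$. If $d=2$, even uniform convergence fails from these points, and the starting points that give $C^1$ convergence form a nowhere dense set. Two positive results delimit the example. The iteration converges from a $C^{1+\alpha}$ ball for every $\alpha>0$, and on the circle it converges uniformly from a $C^0$ ball.

## 1 Motivation

Let $f$ map a Lie group $G$ to its Lie algebra $\mathfrak g$. Owren and Welfert [9] solve $f(y)=0$ by the iteration

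$$\mathrm df_{y_n}(u_n)+f(y_n)=0,\qquad y_{n+1}=y_n\cdot\exp(u_n), \tag{1}$$

where $\mathrm df_y(u)=\frac{d}{dt}\big|_{t=0}f(y\cdot\exp(tu))$. This is their Version 1, which needs neither a metric nor a chart. Their analysis allows $\mathfrak g$ to be any Banach space with a continuous bracket. For smooth $f$, their Theorem 4.3 gives a ball of convergence around every solution at which the differential is invertible.

Later work supplied point estimates, Kantorovich criteria and larger balls on finite dimensional groups [2, 6, 7, 13]. Weigl and Schiela [14] treat Newton's method on Banach manifolds with differentiable retractions, and Garay and van Straten [4] study a different iteration for group actions. We know of no convergence analysis of (1) itself on a diffeomorphism group, although related exponential updates, combined with smoothing, are used in image registration [12].

The $C^1$ diffeomorphisms are a natural test of how far the theorem of [9] extends. They form a Banach manifold and a topological group with smooth translations on one side, that is, a Banach half-Lie group [3]. Every ingredient of (1) is available, and a step loses no derivatives. However, the bracket does lose one, and the exponential is not locally onto [10].

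We show that the theorem does not extend to this setting. Consider any equation $F(x,y(x))=0$ on the $d$-torus, with $F$ smooth, and any regular solution $y_*$.

- If $d\ge2$, no $C^1$ ball around $y_*$ is a ball of $C^1$ convergence. For the affine equation $y-y_*=0$, uniform convergence fails as well (Theorem 4.1).
- If $d=2$, the set of starting points giving $C^1$ convergence to $y_*$ is nowhere dense (Theorem 4.2).
- For every $d$ and $\alpha>0$, that set contains a $C^{1+\alpha}$ ball (Theorem 4.3).
- If $d=1$, there is uniform convergence from a $C^0$ ball, and from every starting point if the equation is affine (Theorem 4.4).

The mechanism is as follows. A Newton step removes a locally constant error by moving a small patch along a path much longer than the patch. On the way, the patch picks up a small distortion. Steps in different directions compose these distortions, and can approximate any orientation preserving diffeomorphism on the patch. We use them to wind a twist around three fixed points. The iteration never moves a fixed point, so it cannot undo the twist.

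Approximation by compositions of shears is an idea from Andersén–Lempert theory [1]. Turaev [11] approximated arbitrary diffeomorphisms by renormalized powers of maps close to the identity, and Theorem 3.1 is an analogue for Newton iterates. The interpolation in Theorem 4.3 is the familiar device of Nash–Moser theory [5].

Section 2 puts the iteration in a convenient form. Section 3 contains the approximation theorem, and Section 4 proves the four results above. One technical lemma is left to the Appendix.

## 2 Background and Notations

### 2.1 The group of diffeomorphisms

Let $\mathfrak g$ be the space of $\mathbb Z^d$-periodic $C^1$ vector fields on $\mathbb R^d$. Let $G$ be the group of $C^1$ diffeomorphisms $y$ of $\mathbb R^d$ with $y-\mathrm{id}\in\mathfrak g$. These are the lifts of torus diffeomorphisms homotopic to the identity. We use the norms

$$\|v\|_0=\sup|v|,\qquad \|v\|_1=\|v\|_0+\|Dv\|_0,\qquad \|v\|_{1+\alpha}=\|v\|_1+[Dv]_\alpha ,$$

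where $[\,\cdot\,]_\alpha$ is the Hölder seminorm, $0<\alpha\le1$. The group carries the $C^1$ topology.

The product is $y\cdot z=z\circ y$, so that left multiplication is smooth, and $\exp(u)$ is the time-one flow of $u$. Multiplication, inversion and $\exp$ are continuous. The update in (1) reads $y_{n+1}=\exp(u_n)\circ y_n$.

### 2.2 Local equations

**Definition 2.1** *The equation $f(y)=0$ is* local *if $f(y)(x)=F(x,y(x))$, where $F:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is smooth and $F(x+k,p+k)=F(x,p)$ for $k\in\mathbb Z^d$. A solution $y_*\in G$ is* regular *if $\partial_2F(x,y_*(x))$ is invertible for all $x$.*

Such an $f$ is a smooth map from $G$ to $\mathfrak g$. A regular solution is smooth by the implicit function theorem.

**Example 2.1** Let $g$ be a smooth periodic vector field and let $y^{(k)}\in G$ be smooth. An implicit Euler step for the flow map of $g$ is the local equation $y-y^{(k)}-h\,g\circ y=0$. It has a regular solution when $h\|Dg\|_0<1$. For $g=0$ we obtain the *affine equation* $y-y_*=0$.

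For a local equation,

$$\mathrm df_y(u)(x)=\partial_2F(x,y(x))\,u(y(x)).$$

We say that the iteration *breaks down* if $\partial_2F(x,y_n(x))$ is singular for some $n$ and $x$. This never happens for the affine equation.

Replacing $F(x,p)$ by $F(y_*^{-1}(x),p)$ replaces the iterates by $y_n\circ y_*^{-1}$. In all proofs we may therefore assume that $y_*=\mathrm{id}$.

### 2.3 The Newton map

We work with the inverses $z_n=y_n^{-1}$ and their errors $v_n=\mathrm{id}-z_n$. Since

$$v_n(y_n(\xi))=y_n(\xi)-\xi, \tag{2}$$

we have $\|v_n\|_0=\|y_n-\mathrm{id}\|_0$. Wherever the inverse exists, put

$$W(p,a)=\partial_2F(p-a,p)^{-1}F(p-a,p).$$

This function is periodic in $p$, and smooth for $|a|\le\tau$ with some $0<\tau\le1$. From $F(x,x)=0$ we get

$$W(p,a)=a+\mathcal O(|a|^2). \tag{3}$$

The Newton correction is $u_n=-W(\cdot,v_n)$, so $z_{n+1}=z_n\circ\exp(W(\cdot,v_n))$. Equivalently, $v_{n+1}=N(v_n)$, where

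$$N(v)=v\circ\phi_1-\phi_1+\mathrm{id},\qquad \phi_t=\exp(tX),\qquad X=W(\cdot,v). \tag{4}$$

For the affine equation $X=v$, and we write $T$ in place of $N$.

**Remark 2.1** *If $v(p)=0$, then $X(p)=0$ and $DX(p)=Dv(p)$. Thus every fixed point of $z_n$ remains fixed throughout the isotopy $z_n\circ\phi_t$ from $z_n$ to $z_{n+1}$.*

**Lemma 2.1** *There is a constant $C$, depending only on $F$ and $\alpha$, such that $\|v\|_1\le\tau$ implies*

$$|N(v)(x)|\le C\|v\|_1\,|v(\phi_1(x))|,\qquad \|N(v)\|_{1+\alpha}\le C\|v\|_{1+\alpha}.$$

**Proof:** Write $W(p,a)=H(p,a)a$ with $H$ smooth. This gives $|X|\le C|v|$, $\|X\|_1\le C\|v\|_1$ and $\|X\|_{1+\alpha}\le C\|v\|_{1+\alpha}$. With $p=\phi_1(x)$,

$$N(v)(x)=v(p)-X(p)+\int_0^1\big(X(p)-X(\phi_t(x))\big)\,dt .$$

Since $|\phi_t(x)-p|\le C|X(p)|$, the first estimate follows from (3).

Gronwall's lemma, applied to $\partial_tD\phi_t=DX(\phi_t)D\phi_t$, gives $\|D\phi_t\|_0\le C$ and $\|\phi_t-\mathrm{id}\|_{1+\alpha}\le C\|v\|_{1+\alpha}$. The second estimate follows from (4) and the chain rule. **Q.E.D.**

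**Lemma 2.2** *Let $v,\tilde v\in\mathfrak g$ satisfy $\|Dv\|_0\le\Lambda$ and $\|\tilde v-v\|_0\le\kappa$. Suppose that $W$ is defined, with first derivatives bounded by $\Lambda$, on $\{(p,a):|a-v(p)|\le\kappa\}$. Then*

$$\|N(\tilde v)-N(v)\|_0\le L\|\tilde v-v\|_0,$$

*where $L\ge1$ depends only on $\Lambda$.*

**Proof:** We have $\|\tilde X-X\|_0\le\Lambda\|\tilde v-v\|_0$, and $\|DX\|_0$ is bounded in terms of $\Lambda$. Gronwall's lemma gives $\|\tilde\phi_1-\phi_1\|_0\le e^{\|DX\|_0}\|\tilde X-X\|_0$. Finally,

$$\|N(\tilde v)-N(v)\|_0\le\|\tilde v-v\|_0+(1+\Lambda)\|\tilde\phi_1-\phi_1\|_0 .$$

**Q.E.D.**

On small scales every local equation behaves like the affine one. For $\xi\in\mathbb R^d$ and $\rho>0$, write

$$z^{\xi,\rho}(x)=\rho^{-1}\big(z(\xi+\rho x)-\xi\big).$$

Convergence in $C^\infty_{\rm loc}$ means uniform convergence of all derivatives on compact sets.

Let $w\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ with $\|Dw\|_0<1$. For small $\rho$, define $P\in G$ by

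$$P(x)=x-\rho\sum_{k\in\mathbb Z^d}w\Big(\frac{x-\xi-k}{\rho}\Big). \tag{5}$$

**Lemma 2.3** *Let $P_m$ be the inverse iterates generated from $z_0=P$. For each $m$, $P_m$ is defined when $\rho$ is small, and it is the identity outside $\xi+\rho\operatorname{supp}w+\mathbb Z^d$. As $\rho\to0$,*

$$P_m^{\xi,\rho}\to\mathrm{id}-T^m(w)\quad\text{in }C^\infty_{\rm loc},\text{ uniformly in }\xi .$$

**Proof:** The statement on supports follows from Remark 2.1. If the lemma holds for $m$, then $\|P_m-\mathrm{id}\|_0=\mathcal O(\rho)$, so the next step is defined. In the rescaled variables $W$ becomes $\rho^{-1}W(\xi+\rho p,\rho a)$. By (3), this tends to $a$ in $C^\infty_{\rm loc}$, uniformly in $\xi$. Continuous dependence of flows on their vector fields completes the induction. **Q.E.D.**

## 3 Diffeomorphisms reached by the iteration

In this section fields are not assumed periodic, and all limits are taken in $C^\infty_{\rm loc}$. Let $\mathcal X$ be the space of smooth fields on $\mathbb R^d$ that are bounded together with each of their derivatives. The map

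$$T(v)=v\circ\exp(v)-\exp(v)+\mathrm{id}$$

is continuous from $\mathcal X$ to $\mathcal X$ and commutes with translations of the argument.

Fix $\delta>0$, and let $\mathcal R$ be the closure in $C^\infty(\mathbb R^d,\mathbb R^d)$ of

$$\{T^m(w):\ m\ge0,\ w\in C_c^\infty,\ \|Dw\|_0<\delta\}.$$

Then $\mathcal R$ is invariant under translations of the argument, and $T(\mathcal R\cap\mathcal X)\subset\mathcal R$.

**Theorem 3.1** *If $d\ge2$, then $\mathrm{id}-Z\in\mathcal R$ for every smooth orientation preserving diffeomorphism $Z$ of $\mathbb R^d$.*

### 3.1 One step with a large drift

Let $a$ be a unit vector. We say that $w\in\mathcal X$ has *tail* $\sigma\in\mathcal X$ in the direction $a$ if, for each compact set $K$, we have $w(x-ra)=\sigma(x)$ on $K$ for all large $r$. Define $w\star\sigma\in\mathcal X$ by

$$\mathrm{id}-w\star\sigma=(\mathrm{id}-w)\circ\exp(\sigma).$$

**Lemma 3.1** *If $w$ has tail $\sigma$ in the direction $a$, then $T(w+ra)(\,\cdot-ra)\to w\star\sigma$ as $r\to\infty$.*

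**Proof:** Put $\psi_t(x)=\exp(t(w+ra))(x-ra)+(1-t)ra$. Then

$$\partial_t\psi_t=w\big(\psi_t-(1-t)ra\big),\qquad\psi_0=\mathrm{id}, \tag{6}$$

and

$$T(w+ra)(x-ra)=x-(\mathrm{id}-w)(\psi_1(x)).$$

Let $x$ range over a ball. Since $|\psi_t(x)-x|\le\|w\|_0$, there is $r_0$ such that the right side of (6) equals $\sigma(\psi_t)$ for $t\le1-r_0/r$. Up to that time, $\psi_t=\exp(t\sigma)$ on the ball.

The remaining time is $r_0/r$, and the field in (6) is bounded with all its spatial derivatives, independently of $r$. Hence $\psi_1\to\exp(\sigma)$. **Q.E.D.**

To use the lemma repeatedly, we must carry the drifts for later steps through the earlier ones.

**Definition 3.1** *A field $w\in\mathcal X$ is* robust *if there is $\varepsilon>0$ such that $w+b\in\mathcal R$ for all $b\in C_c^\infty$ with $\|Db\|_0<\varepsilon$.*

Let $\chi\in C_c^\infty$ take values in $[0,1]$ and equal $1$ on the unit ball, and put $\chi_R=\chi(\cdot/R)$. For $b\in\mathcal X$ and $R\to\infty$,

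$$\chi_Rb\to b,\qquad\|D(\chi_Rb)\|_0\le\|Db\|_0+\mathcal O(1/R).$$

This has two consequences. The property in Definition 3.1 extends to all $b\in\mathcal X$ with $\|Db\|_0<\varepsilon$. Also, every $w\in\mathcal X$ with $\|Dw\|_0<\delta$ is robust.

**Lemma 3.2** *If $w$ is robust and has tail $\sigma$ in some direction $a$, then $w\star\sigma$ is robust.*

**Proof:** Let $\varepsilon$ be the constant of Definition 3.1 for $w$. Take $b\in C_c^\infty$ with $\|Db\|_0<\varepsilon e^{-\|D\sigma\|_0}$, and put $b'=b\circ\exp(-\sigma)$. Then $\|D(b'+ra)\|_0<\varepsilon$, so $w+b'+ra\in\mathcal R$ for every $r$.

Since $b'$ has compact support, $w+b'$ has tail $\sigma$. By Lemma 3.1, the closed set $\mathcal R$ contains $(w+b')\star\sigma=w\star\sigma+b$. **Q.E.D.**

### 3.2 Several steps in different directions

A *cylinder field* with axis $a$ is a field $\sigma\in\mathcal X$ which is invariant under translations along $a$ and is supported within a bounded distance of the line $\mathbb Ra$.

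**Lemma 3.3** *If $d\ge2$ and $\sigma_1,\dots,\sigma_m$ are cylinder fields, then*

$$\mathrm{id}-\exp(\sigma_1)\circ\dots\circ\exp(\sigma_m)\in\mathcal R .$$

**Proof:** Writing $\exp(\sigma)=\exp(\sigma/k)^k$, we may assume that $\|D\sigma_j\|_0<\delta$ for all $j$. We may also assume that the axes $a_j$ are pairwise non-parallel. Indeed, this can be arranged by conjugating the factors with rotations arbitrarily close to the identity, and $\mathcal R$ is closed.

The supports of the $\sigma_j$ are now disjoint outside a bounded set. For large $R$, the field

$$w_0=(1-\chi_R)(\sigma_1+\dots+\sigma_m)$$

therefore satisfies $\|Dw_0\|_0<\delta$ and is robust. Put $w_j=w_{j-1}\star\sigma_j$, so that

$$\mathrm{id}-w_j=(\mathrm{id}-w_0)\circ\exp(\sigma_1)\circ\dots\circ\exp(\sigma_j).$$

For $x$ in a compact set and $r$ large, the point $x-ra_j$ lies outside the supports of $\chi_R$ and of all $\sigma_i$ with $i\ne j$. Hence

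$$w_{j-1}(x-ra_j)=w_0(x-ra_j)=\sigma_j(x).$$

Thus $w_{j-1}$ has tail $\sigma_j$, and Lemma 3.2 shows inductively that $w_m$ is robust. In particular $w_m\in\mathcal R$. As $R\to\infty$ we have $w_0\to0$, and the result follows. **Q.E.D.**

**Proof of Theorem 3.1:** Let $\Gamma$ be the closure of the set of finite compositions of flows of cylinder fields. It is closed under composition. By Lemma 3.3, it suffices to show that $Z\in\Gamma$.

By the Lie–Trotter formula, $\Gamma$ contains $\exp(X)$ whenever $X$ is a finite sum of cylinder fields. Such sums are dense in $\mathcal X$. To see this, approximate a given field on a given ball, in $C^\infty$, by a trigonometric polynomial. A term $c\cos(k\cdot x+\beta)$ is invariant along any unit vector $a\perp k$, and such an $a$ exists because $d\ge2$. A cutoff in the distance to $\mathbb Ra$ turns this term into a cylinder field without changing it on the ball.

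Therefore $\exp(X)\in\Gamma$ for all $X\in\mathcal X$. By freezing time on short intervals, we see that $\Gamma$ also contains the time-one map of every smooth, compactly supported, time-dependent field.

Finally, $Z$ is smoothly isotopic to the identity [8, §6]. Cutting off the velocity field of the isotopy gives such a time-one map which agrees with $Z$ on any prescribed ball. **Q.E.D.**

## 4 Convergence analysis

### 4.1 A twist that cannot be removed

Let $d\ge2$, and put $p_0=0$, $p_1=3e_1$, $p_2=6e_1$. Fix a smooth diffeomorphism $Z$ of $\mathbb R^d$ as follows.

- On the shell $4\le|x|\le5$, $Z(x)=Q_{\vartheta(|x|)}x$. Here $Q_\vartheta$ is the rotation by $\vartheta$ in the $(e_1,e_2)$-plane, and $\vartheta$ increases from $0$ to $2\pi$.
- On the unit ball about each $p_i$, $Z$ moves points along radii, and $Z(x)=p_i+\frac9{10}(x-p_i)$ for $|x-p_i|\le\frac12$.
- Elsewhere $Z$ is the identity.

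Call $z\in G$ *twisted* if, for some $\xi$ and $\rho$, the distance from $z^{\xi,\rho}$ to $Z$ on $\{|x|\le7\}$ is less than $\varepsilon_*$. This distance is measured in $C^0$ if $d=2$ and in $C^1$ if $d\ge3$. The constant $\varepsilon_*>0$ is fixed by the next lemma.

**Lemma 4.1** *If $\varepsilon_*$ is small enough and $z_n$ is twisted, then every later iterate satisfies*

$$\|v_k\|_0\ge2\rho\quad(d=2),\qquad\qquad\|Dv_k\|_0\ge1\quad(d\ge3).$$

**Proof:** We use the rescaled coordinates. The map $z_n$ sends the closed ball of radius $10\varepsilon_*$ about $p_i$ into itself. By Brouwer's theorem it has a fixed point $q_i$ there. By Remark 2.1, $z_k$ is joined to $z_n$ by an isotopy that fixes $q_0,q_1,q_2$. Let $\gamma$ be the segment from $q_1$ to $q_2$.

• Let $d=2$. Consider the loop consisting of $z_k(\gamma)$ followed by $\gamma$ reversed. For $k=n$ it is uniformly close to the corresponding loop for $Z$, so it winds once around $q_0$. The maps of the isotopy are injective and fix $q_0$, so the loop never meets $q_0$. Its winding number is therefore $1$ for every $k\ge n$.

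The distance from $\gamma$ to $q_0$ exceeds $2$. If $|z_k-\mathrm{id}|<2$ on $\gamma$, the straight-line homotopy would show that the winding number is $0$. Undoing the scaling gives the claim.

• Let $d\ge3$. The convex set $U=\{A:|I-A|<1\}$ consists of invertible matrices, and it contains $Dz_n(q_1)$ and $Dz_n(q_2)$. At either point put $B=Dv_n(q_i)$. By Remark 2.1, the derivative of $z_n\circ\phi_t$ there is $(I-B)e^{tB}$. For $0\le t\le1$,

$$|I-(I-B)e^{tB}|=\Big|\sum_{j\ge1}\frac{t^{j-1}(j-t)}{j!}B^j\Big|\le1-(1-|B|)e^{t|B|}\le|B| .$$

By induction, the derivatives at $q_1$ and $q_2$ stay in $U$ throughout the isotopy. The path $Dz_k|_\gamma$, closed up inside $U$, thus defines a class in $\pi_1(\mathrm{GL}^+(d,\mathbb R))$ which does not depend on $k$.

For small $\varepsilon_*$ this is the class of $DZ$ along $[p_1,p_2]$. On the shell,

$$DZ(re_1)=Q_{\vartheta(r)}\big(I+r\vartheta'(r)e_2e_1^T\big),$$

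and on the rest of the segment $DZ$ is positive diagonal. The class is that of one full rotation, which is nontrivial. Hence $Dz_k|_\gamma$ cannot lie in $U$. **Q.E.D.**

### 4.2 Divergence

Let $\Omega\subset G$ be the set of starting points from which the iteration reaches a twisted $z_n$. Being twisted is an open condition, and the Newton map is continuous on its open domain. Hence $\Omega$ is open.

**Theorem 4.1 (no ball of convergence)** *Suppose that*

- *$f(y)=0$ is a local equation with a regular solution $y_*$,*
- *$d\ge2$.*

*Then every $C^1$ neighborhood of $y_*$ contains a nonempty open set of starting points, and in particular smooth ones, from which (1) either breaks down or satisfies*

$$\liminf_{n\to\infty}\|y_n-y_*\|_1>0 .$$

*If $d=2$, this holds with $\|\cdot\|_0$ in place of $\|\cdot\|_1$. For the affine equation and any $d\ge2$, there are smooth starting points arbitrarily $C^1$-close to $y_*$ with $\liminf\|y_n-y_*\|_0>0$.*

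**Proof:** Let $0<\delta<1$. By Theorem 3.1, there are $m\ge0$ and $w\in C_c^\infty$ such that

$$\|Dw\|_0<\delta,\qquad \|\mathrm{id}-T^m(w)-Z\|_{C^1(|x|\le7)}<\varepsilon_*/2. \tag{7}$$

Take $z_0=P$ as in (5). For small $\rho$ we have $\|P-\mathrm{id}\|_1<\delta$, and $P_m$ is twisted by Lemma 2.3. Since $\delta$ is arbitrary, $\Omega$ meets every neighborhood of the identity. Lemma 4.1 gives the first two statements.

For the last one, take a smooth two-dimensional example $y_0$ for the affine equation. The iterates of $y_0\times\mathrm{id}$ in dimension $d$ are $y_n\times\mathrm{id}$. **Q.E.D.**

The same perturbation can be inserted in any convergent orbit. It is carried along almost unchanged until the error of that orbit falls below its size.

**Lemma 4.2** *Suppose that the iteration from $y_0$ is defined for all $n$ and converges to $\mathrm{id}$ in $C^1$. Let $w\in C_c^\infty$ with $\|Dw\|_0<1$, and let $P$ be given by (5). Then there is a sequence of triples $(n,\xi,\rho)$, with $\rho\to0$, along which the iteration from $\tilde z_0=P\circ z_0$ is defined up to step $n$ and*

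$$\|\tilde z_n-P\|_0=o(\rho).$$

The proof is given in the Appendix.

**Theorem 4.2 (nowhere dense basin)** *Suppose that*

- *$f(y)=0$ is a local equation with a regular solution $y_*$,*
- *$d=2$.*

*Then the set $\mathcal A$ of starting points from which (1) converges to $y_*$ in $C^1$ is nowhere dense in $G$.*

**Proof:** Let $y_0\in\mathcal A$ and $0<\delta<1$. Choose $w$ and $m$ as in (7), and apply Lemma 4.2. By Lemma 2.3, the maps $P_0,\dots,P_m$ have uniformly bounded derivatives and are $\mathcal O(\rho)$-close to the identity. Applying Lemma 2.2 $m$ times gives

$$\|\tilde z_{n+m}-P_m\|_0=o(\rho).$$

Hence $\tilde z_{n+m}$ is twisted for small $\rho$, and $\tilde z_0^{-1}\in\Omega$. Moreover,

$$\|\tilde z_0-z_0\|_1\le\rho\|w\|_0+\delta\|Dz_0\|_0 .$$

Thus $\mathcal A\subset\overline\Omega$. By Lemma 4.1, $\mathcal A\cap\Omega=\emptyset$. So $\mathcal A$ lies in the boundary of an open set, and such a boundary is nowhere dense. **Q.E.D.**

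**Remark 4.1** *These theorems do not contradict [9]. On a Banach Lie group, smoothness of $f$ implies the Lipschitz condition on $\mathrm df$ used there. On $G$ it does not: for the affine equation, the operator $\mathrm df_y:u\mapsto u\circ y$ is not norm continuous in $y$.*

### 4.3 Convergence

The next two theorems explain the choice of norm and dimension in Theorem 4.1.

**Theorem 4.3 (convergence from Hölder balls)** *Suppose that*

- *$f(y)=0$ is a local equation with a regular solution $y_*$,*
- *$d\ge1$, $0<\alpha\le1$ and $\theta=\alpha/(1+\alpha)$.*

*If $\|y_0-y_*\|_{1+\alpha}$ is small enough, then (1) is defined for all $n$, and*

$$\|y_n-y_*\|_1\le C\,2^{-(1+\theta)^n}.$$

**Proof:** Put $\beta_n=\|v_n\|_0^\theta\|v_n\|_{1+\alpha}^{1-\theta}$. Taylor's formula gives

$$\|Dv\|_0\le2\|v\|_0/h+h^\alpha[Dv]_\alpha\qquad(h>0).$$

With $h^{1+\alpha}=\|v\|_0/\|v\|_{1+\alpha}$, this yields $\|v_n\|_1\le4\beta_n$. As long as $4\beta_n\le\tau$, Lemma 2.1 gives

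$$\beta_{n+1}\le C\|v_n\|_1^\theta\,\beta_n\le C'\beta_n^{1+\theta}.$$

Since $Dz_0=(Dy_0)^{-1}\circ z_0$, the number $\beta_0\le\|v_0\|_{1+\alpha}$ is as small as we wish. By induction, $4\beta_n\le\tau$ and $\beta_n\le C2^{-(1+\theta)^n}$ for all $n$. The bound passes from $z_n$ to its inverse $y_n$. **Q.E.D.**

**Theorem 4.4 (convergence on the circle)** *Suppose that*

- *$f(y)=0$ is a local equation with a regular solution $y_*$,*
- *$d=1$.*

*Then there is $r>0$ such that, for all $y_0\in G$ with $\|y_0-y_*\|_0\le r$, the iteration is defined for all $n$ and*

$$\|y_n-y_*\|_0\le1.01\cdot0.95^{\lfloor n/2\rfloor}\|y_0-y_*\|_0 .$$

*For the affine equation this holds for every $y_0\in G$.*

**Proof:** Choose $r$ so that $|W(p,a)-a|\le|a|/100$ for $|a|\le2r$. For the affine equation any $r$ will do. Let $v=v_0\ne0$, and measure lengths in units of $\|v\|_0$. It suffices to show that $\|v_1\|_0\le1.01$ and $\|v_2\|_0\le0.95$.

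• We first examine one step. The field $X$ has the sign of $v$, this sign is constant along trajectories, and $0.99|v|\le|X|\le1.01|v|$. Because $z_0$ is increasing, $v'<1$. Hence

$$|v(\phi_{t'}(x))|\le|v(\phi_t(x))|+|\phi_{t'}(x)-\phi_t(x)|\qquad(t\le t'). \tag{8}$$

Let $\ell(x)=|\phi_1(x)-x|$. The bound on the speed, and Gronwall's lemma applied to (8) with $t=0$, give

$$\ell(x)\le1.01,\qquad\ell(x)\le(e^{1.01}-1)|v(x)|\le2|v(x)|. \tag{9}$$

Averaging (8) over $t\in[0,1]$, with $t'=1$, gives $|v(\phi_1(x))|\le3\ell(x)$. Therefore

$$v_1(x)=\operatorname{sgn}(v(x))\big(|v(\phi_1(x))|-\ell(x)\big),\qquad -\ell(x)\le|v(\phi_1(x))|-\ell(x)\le\tfrac23 . \tag{10}$$

In particular $\|v_1\|_0\le1.01$, and $v_1(x)>\frac23$ implies $v(x)<0$.

• Let $\psi_t$ be the flow of the second step. The analogue of (10) gives

$$|v_2(x)|\le\max\big(\tfrac23\cdot1.01,\ |\psi_1(x)-x|\big).$$

Suppose that $\psi_1(x)-x>0.95$ for some $x$. The case of the opposite sign is symmetric. Then $\int_0^1v_1(\psi_t(x))\,dt>0.94$. So there is $t\le\frac12$ for which $x_1=\psi_t(x)$ and $x_2=\psi_{t+1/2}(x)$ satisfy

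$$v_1(x_1)+v_1(x_2)>1.88,\qquad\text{and hence}\qquad v_1(x_1),\ v_1(x_2)>0.87 . \tag{11}$$

The speed of $\psi_t$ is at most $1.01^2$, so $0.43<x_2-x_1<0.52$.

By (11), $v$ is negative at $x_1$ and $x_2$. With $p=\phi_1(x_2)$, formula (10) reads $v_1(x_2)=x_2-p-|v(p)|$. Hence $p<x_1$ and $|v(p)|\le1.01-v_1(x_2)$. Since $\phi_1$ is increasing, (9) and (10) give

$$v_1(x_1)\le x_1-\phi_1(p)\le x_1-p+2|v(p)|\le(1.01-0.43)+2\big(1.01-v_1(x_2)\big).$$

Thus $v_1(x_1)+2v_1(x_2)\le2.60$, whereas (11) makes this sum larger than $2.75$. This contradiction proves $\|v_2\|_0\le0.95$. **Q.E.D.**

## 5 Concluding remarks

For local equations on tori of dimension at least two, Theorems 4.1 and 4.3 locate the threshold on the Hölder scale. Among the exponents $s\ge1$, a regular solution has a $C^s$ ball of starting points giving $C^1$ convergence exactly when $s>1$. In particular, local convergence of (1) for smooth $f$ does not pass from Banach Lie groups to Banach half-Lie groups.

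- **Step lengths.** Lemma 4.1 remains valid if the later corrections are multiplied by factors in $[0,1]$. Once the twist has formed, damping cannot remove it.
- **Size of the example.** The construction uses successive limits. It gives no estimate of the scale of the twist, and says nothing about a discretization on a fixed grid.
- **Open questions.** We have not proved Theorem 4.2 for $d\ge3$. We also do not know which moduli of continuity for $Dy_0$, weaker than Hölder, guarantee convergence. For nonlocal equations Remark 2.1 fails, and a different obstruction would be needed.

## Appendix

**Proof of Lemma 4.2:** If $y_0=\mathrm{id}$, take $n=0$. Assume from now on that $y_0\ne\mathrm{id}$. Constants may depend on $F$, $y_0$ and $w$, but not on $j$, $n$, $\xi$ or $\rho$. Write $X_j=W(\cdot,v_j)$.

• *Bounds along the orbit.* The graphs of the $v_j$, together with the graph of $0$, form a set $K$ which is compact modulo periods and lies in the open domain of $W$. So $W$ has bounded derivatives on a fixed neighborhood of $K$. The maps $z_j$, $y_j$ and $X_j$ are uniformly Lipschitz.

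Suppose that $X_j(p)=0$, and write $p=y_j(\xi)$. Then $F(\xi,p)=0$, so $y_k(\xi)=p$ for all $k\ge j$. Convergence forces $p=\xi$, that is, $v_j(p)=0$. By (3) and compactness of $K$,

$$C^{-1}|v_j|\le|X_j|\le C|v_j| . \tag{12}$$

Put $d_j=|y_j(\xi)-\xi|$ and $\varepsilon_j=\|v_j\|_0$. We have $|y_{j+1}(\xi)-y_j(\xi)|\le C|X_j(y_j(\xi))|$, so (2) and (12) give $d_{j+1}\le Cd_j$. For large $j$, Lemma 2.1 improves this to $d_{j+1}\le C\|v_j\|_1d_j$, and $\|v_j\|_1\to0$. Consequently, for each $L\ge1$ there is $C_L$ such that

$$d_{n-1}\le C_L(2L)^{-(n-1-j)}d_j\qquad(0\le j<n). \tag{13}$$

• *Choice of the triples.* If all $\varepsilon_j$ are positive, then $\varepsilon_n/\varepsilon_{n-1}\to0$. In this case let $n\to\infty$ and put $\rho=\sqrt{\varepsilon_n\varepsilon_{n-1}}$. Otherwise let $n$ be the first index with $\varepsilon_n=0$, and let $\rho\to0$. In both cases choose $\xi$ so that $d_{n-1}=\varepsilon_{n-1}$. Then

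$$\rho\to0,\qquad\varepsilon_n=o(\rho),\qquad\rho=o(d_{n-1}). \tag{14}$$

By (13), $\rho/d_j\to0$ uniformly for $j<n$.

• *An approximate orbit.* Put $\hat v_j=\mathrm{id}-P\circ z_j$ and $\hat X_j=W(\cdot,\hat v_j)$. These fields are uniformly Lipschitz. The difference $\hat X_j-X_j$ is $\mathcal O(\rho)$. It is supported in the balls of radius $C\rho$ about $x_j=y_j(\xi)$ and its integer translates.

Let $j<n$ and $s=|X_j(x_j)|$, so that $s\ge d_j/C$ by (12). There is a constant $c\in(0,1)$ such that $cs\le\frac14$ and $|X_j-X_j(x_j)|\le s/2$ on the concentric balls of radius $cs$. Eventually $C\rho\le cs/2$.

A trajectory of $X_j$ that meets a small ball stays in the larger one for the next $c/3$ units of time. During this time it advances in the direction of $X_j(x_j)$ with speed at least $s/2$, so it spends at most $4C\rho/s$ in the small ball. Over the time interval $[0,1]$, it therefore spends $\mathcal O(\rho/d_j)$ in the support of $\hat X_j-X_j$. Gronwall's lemma gives

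$$|\exp(\hat X_j)(x)-\exp(X_j)(x)|\le C\int_0^1\big|(\hat X_j-X_j)(\exp(tX_j)(x))\big|\,dt\le\frac{C\rho^2}{d_j}.$$

Now $\mathrm{id}-N(\hat v_j)=P\circ z_j\circ\exp(\hat X_j)$ and $\mathrm{id}-\hat v_{j+1}=P\circ z_j\circ\exp(X_j)$. Hence

$$\|N(\hat v_j)-\hat v_{j+1}\|_0\le C\rho^2/d_j . \tag{15}$$

• *The true orbit.* Let $\tilde v_j=\mathrm{id}-\tilde z_j$ and $E_j=\|\tilde v_j-\hat v_j\|_0$, so that $E_0=0$. While $E_j$ is below a fixed positive constant, the next step is defined, and Lemma 2.2 and (15) give

$$E_{j+1}\le LE_j+C\rho^2/d_j .$$

By (13) and (14), for $j\le n$,

$$E_j\le C\rho^2\sum_{i<j}\frac{L^{j-1-i}}{d_i}\le\frac{2CC_L\,\rho^2}{d_{n-1}}=o(\rho).$$

By induction, all $n$ steps are defined. Finally,

$$\|\tilde z_n-P\|_0\le E_n+\|P\circ z_n-P\|_0\le E_n+2\varepsilon_n=o(\rho).$$

**Q.E.D.**
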